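\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\loss{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{How many frequencies does ECF identification of L\'evy-driven GARCH systems need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The empirical characteristic function (ECF) method identifies a GARCH system from finitely many frequencies, and it approaches efficiency as their number $M$ grows. We determine how much Fisher information must be lost with $M$ frequencies, and where they should be placed, for the usual L\'evy noises with exponential tails. For normal inverse Gaussian (NIG), Meixner and CGMY noise the least loss is $\exp(-(c+o(1))M^{\rho/(1+\rho)})$, and we find $c$ and $\rho$ exactly. After rescaling, optimal frequencies have a limit density proportional to $1-|t|^\rho$. The customary equispaced grids are not optimal: for symmetric NIG noise they need four times as many points. For skewed noise, complex frequencies give a better exponent than any real ones. For variance gamma noise the loss is polynomial in $M$, and we find its exact order.

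\section{GARCH processes and the choice of frequencies}

The GARCH model of Engle \cite{engle} and Bollerslev \cite{boll} is a standard description of returns with time-varying volatility. Its driving noise is often taken to be the increment of a L\'evy process. Such a law is usually specified by its characteristic function, which makes the ECF method a natural substitute for the maximum likelihood (ML) method.

We consider the stationary causal solution of
$$
y_n=\sigma_n\Delta L_n,\qquad
\sigma_n^2=\alpha_0^*+\sum_{i=1}^r\alpha_i^*y_{n-i}^2+\sum_{j=1}^s\beta_j^*\sigma_{n-j}^2 .
$$
The i.i.d. L\'evy increments $\Delta L_n$ have mean $0$, variance $1$, density $f$ and known characteristic function $\varphi$. The coefficients form the unknown vector $\theta^*$. Let $\sigma_n(\theta)$ be the stationary volatility computed from past observations with parameter $\theta$, and put
$$
\varepsilon_n(\theta)=\frac{y_n}{\sigma_n(\theta)},\qquad
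z_n=\frac{\sigma_{\theta n}(\theta^*)}{\sigma_n(\theta^*)},\qquad M^*=\E[z_nz_n^T].
$$
A subscript $\theta$ denotes differentiation. We assume that $M^*$ is finite and non-singular.

M\'anfay, Gerencs\'er and Orlovits \cite{MGO} estimate $\theta^*$ from the scores
$$
\left(e^{iu_k\varepsilon_n(\theta)}-\varphi(u_k)\right)\frac{\sigma_{\theta n}(\theta)}{\sigma_n(\theta)},\qquad 1\le k\le M .
$$
With optimal weighting they obtain the asymptotic covariance $(\phi^*C^{-1}\phi)^{-1}(M^*)^{-1}$. Here $\phi_k=u_k\varphi'(u_k)$, and $C$ is the covariance matrix of the variables $e^{iu_k\Delta L_n}$. The ML method has covariance $\mu^{-1}(M^*)^{-1}$, where $\mu$ is the Fisher information of $f$ for scale. They call their method essentially asymptotically efficient because the two agree for a continuum of frequencies. We ask how small $\mu-\phi^*C^{-1}\phi$ can be made with a given $M$.

For i.i.d. data, Feuerverger and McDunnough \cite{FM} showed that a sufficiently fine and long grid gives efficiency arbitrarily close to one. A continuum of frequencies is treated in \cite{CF,CCFG}. Zabolotnii \cite{Zab} recently proved convergence to the Fisher information along all nested grids with dense union, without a rate. A single frequency is studied in \cite{TBS}, and for linear L\'evy systems in \cite{GM}. We know of no published rate in $M$ for the noises considered here, and of no lower bound valid for all placements of $M$ frequencies.

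The closest mathematical results concern quadrature of analytic functions. Andersson \cite{And} found the sharp root-exponential worst-case error in Hardy spaces. Under a conformal map, his constant corresponds to the case $\rho=1$, $a_+=a_-$ of Theorem \ref{th:rate}. Blaschke products are used for worst-case lower bounds by Sugihara \cite{Sug} and by Goda, Kazashi and Tanaka \cite{GKT}. The gain from a linearly tapered density of nodes is explained by Trefethen, Nakatsukasa and Weideman \cite{TNW}.

We borrow these ideas, but the lower bounds of \cite{Sug,GKT} use a positive weight and nodes on the centre line of a strip. Our weight is the Fourier transform of the ML score, which is complex and in general not explicit. For skewed noise the real axis is also off centre. Lemma \ref{lem:density} deals with both difficulties, and it is local in the frequency, so it determines the shape of all optimal designs.

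\section{ML and ECF methods with finitely many frequencies}

The following condition says that $f$ has regular exponential tails. It is assumed in all general statements below.

\medskip\noindent
{\bf Condition 1.} The density $f$ is positive and continuously differentiable. For some $x_0>0$ and $0<\vartheta<\pi/2$, the function $f'/f$ extends analytically to the two sectors $\{|z|\ge x_0,\ |\arg(\pm z)|\le\vartheta\}$. It tends to $\mp a_\pm$ at infinity there, where $0<a_\pm<\infty$.
\medskip

Let $\|\cdot\|$ be the norm of $L^2(f\,dx)$, and write
$$
S(x)=-1-x\frac{f'(x)}{f(x)},\qquad a_{\min}=\min(a_+,a_-),\qquad
\bar a=\frac{a_++a_-}2,\qquad \kappa=\frac{a_--a_+}2 .
$$
Then $S$ is the ML score for scale and $\mu=\|S\|^2$. By Condition 1, $f'/f$ is bounded on $\R$, and
\begin{equation}\label{eq:tails}
\log f(x)\sim-a_\pm|x|,\qquad S(x)\sim a_\pm|x|\qquad(x\to\pm\infty).
\end{equation}
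Hence $e^{ivx}$ has finite norm for every $v$ in the strip
$$
\mathbb S=\{v:\ -a_+/2<\im v<a_-/2\}.
$$
Throughout, $c$ denotes positive constants and $c_0$ non-zero complex constants. Both may change from line to line.

\begin{definition}
A design is a finite set $U\subset\mathbb S\setminus\{0\}$ of frequencies. Its loss is $\loss(U)=\mu-\phi^*C^{-1}\phi$. The infimum of $\loss(U)$ over real designs with $|U|\le M$ is denoted by $\loss_M$, and over all designs with $|U|\le M$ by $\loss_M^{\mathbb C}$. The infimum over the equispaced designs $\{j\tau:0<|j|\le M/2\}$, $\tau>0$, is denoted by $\loss_M^{\rm eq}$.
\end{definition}

The designs we construct are invariant under $v\mapsto-\bar v$. They therefore give real estimating equations, and $|U|$ is the number of real moment functions. Our lower bounds do not assume this symmetry.

The first lemma is the known interpretation of the ECF method as a projection; see \cite{Brant} and \cite[Lemma 6.2]{Zab}.

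\begin{lemma}\label{lem:proj}
We have $\loss(U)=\min_T\|S-T\|^2$, where $T$ ranges over the sums $T(x)=\sum_{v\in U\cup\{0\}}\gamma_ve^{ivx}$.
\end{lemma}
{\bf Proof:} Since $Sf=-(xf)'$, integration by parts gives
\begin{equation}\label{eq:parts}
\E\left[e^{iv\Delta L_n}S(\Delta L_n)\right]=v\varphi'(v).
\end{equation}
Thus $S$ is orthogonal to the constants, and $\phi$ lists the inner products of the functions $e^{ivx}-\varphi(v)$, $v\in U$, with $S$. Their Gram matrix is $C$. So $\phi^*C^{-1}\phi$ is the squared norm of the projection of $S$ on their span. $\square$

\medskip
In a GARCH system the frequencies and the instruments may also depend on the past. For instance, the conditional characteristic function of $y_n$ leads to the frequencies $u_k\sigma_n(\theta)$. This freedom cannot reduce the loss below $\loss_M$.

\begin{lemma}\label{lem:pred}
Consider a stationary score of the dimension of $\theta$,
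$$
h_n(\theta)=\sum_{k=1}^MZ_{k,n}(\theta)\left(e^{iu_{k,n}(\theta)\varepsilon_n(\theta)}-\varphi(u_{k,n}(\theta))\right).
$$
Let the vectors $Z_{k,n}$ and the real numbers $u_{k,n}$ be differentiable in $\theta$ and measurable with respect to $\mathscr F_{n-1}=\sigma\{\Delta L_j:j<n\}$. Suppose that $V=\E[h_nh_n^*]$ and $G=\E[h_{\theta n}]$ exist at $\theta^*$, and that $G$ is non-singular. Then
$$
G^{-1}V(G^{-1})^*\ge(\mu-\loss_M)^{-1}(M^*)^{-1}.
$$
\end{lemma}
{\bf Proof:} At $\theta^*$ the terms obtained by differentiating $Z_{k,n}$ or $u_{k,n}$ have conditional mean zero. Since $\varepsilon_{\theta n}(\theta^*)=-\Delta L_nz_n$, (\ref{eq:parts}) gives $G=-\E[h_nS(\Delta L_n)z_n^T]$.

Let $T_n$ be the minimizer in Lemma \ref{lem:proj} for the frequencies used at time $n$, and let $w_n=T_n(\Delta L_n)z_n$. Conditioning on $\mathscr F_{n-1}$ gives
$$
G=-\E[h_nw_n^*],\qquad \E[w_nw_n^*]\le J:=(\mu-\loss_M)M^* .
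$$
Hence $|x^*Gy|^2\le(x^*Vx)(y^*Jy)$ for all vectors $x,y$. Take $x=(G^{-1})^*\xi$ and $y=J^{-1}\xi$ with $\xi$ arbitrary. $\square$

\section{Fourier transform of the ML score}

We use the convention $\hat g(u)=\int g(x)e^{-iux}dx$. Define
$$
\hat S_+(\zeta)=\int_0^\infty S(x)e^{-i\zeta x}dx\quad(\im\zeta<0),\qquad
\hat S_-(\zeta)=\int_{-\infty}^0S(x)e^{-i\zeta x}dx\quad(\im\zeta>0).
$$
By Condition 1 the half-lines beyond $\pm x_0$ can be turned downwards through the angle $\vartheta$. This continues both functions analytically to $|\arg\zeta|<\vartheta$. It also shows that, for each $D$, they are bounded for $|\im\zeta|\le D$ and large $\re\zeta$.

On $(0,\infty)$ the tempered distribution $\hat S$ therefore coincides with the analytic function
\begin{equation}\label{eq:contour}
\hat S(\zeta)=\hat S_+(\zeta)+\hat S_-(\zeta)=\int_{\mathcal C}S(z)e^{-i\zeta z}dz,
\end{equation}
where $\mathcal C$ consists of $[-x_0,x_0]$ and the two descending rays.

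\medskip\noindent
{\bf Condition 2.} For some $b>0$ and $0<\rho\le1$,
$$
\log\max_{u\le u'\le u+1}|\hat S(u')|\sim-bu^\rho\qquad(u\to\infty).
$$

We will use the two-constants theorem \cite{Ran}. Let $F$ be analytic in a half-disc or a rectangle and continuous on its closure, with $|F|\le c$. Suppose that $|F|\le ce^{-t}$ on a boundary segment, where $t\ge0$. Then $|F|\le ce^{-t\eta}$ at each point where that segment has harmonic measure $\eta$. For the diameter of a half-disc of radius $D$, seen from the point at height $y$ over the centre,
\begin{equation}\label{eq:harm}
\eta=1-\frac4\pi\arctan\frac yD\ge1-\frac{2y}D .
\end{equation}

\begin{lemma}\label{lem:lines}
Under Condition 2, the following hold for all $A,\epsilon>0$.
\begin{enumerate}
\item[(a)] $|\hat S(u+iy)|\le e^{-(1-\epsilon)bu^\rho}$ for $|y|\le A$ and large $u$.
\item[(b)] $\log\max_{u\le u'\le u+1}|\hat S(u'+iA)|\sim-bu^\rho$.
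\end{enumerate}
\end{lemma}
{\bf Proof:} For (a), apply (\ref{eq:harm}) to the two half-discs with diameter $[u-D,u+D]$, where $D$ is large and fixed.

If (b) fails, then for some $\delta>0$ and arbitrarily large $u$ we have $|\hat S|\le e^{-(1+\delta)bu^\rho}$ on $[u,u+1]+iA$. In the rectangle $[u-1,u+2]\times[-1,A]$, this segment has harmonic measure at least some $\eta>0$ at all points of $[u,u+1]$, with $\eta$ independent of $u$. Together with (a) this gives $\log|\hat S|\le-(1+\eta\delta-o(1))bu^\rho$ on $[u,u+1]$. This contradicts Condition 2. $\square$

\medskip
We now check the conditions for the standard L\'evy models; see \cite{Sch} for their background. Let $m$ be the centring constant, $t=x-m$ and $\langle t\rangle=\sqrt{b^2+t^2}$. The NIG and Meixner densities are proportional to
$$
e^{\kappa t}\,\frac{K_1(\bar a\langle t\rangle)}{\langle t\rangle}
\qquad\text{and}\qquad
e^{\kappa t}\,\Gamma\Big(\frac{\bar a}\pi(b+it)\Big)\Gamma\Big(\frac{\bar a}\pi(b-it)\Big),
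$$
respectively. The CGMY law, with a Brownian component of variance $\varsigma^2\ge0$, is given by
$$
\Phi(w):=\E e^{w(\Delta L_n-m)}=
\exp\Big\{\frac{\varsigma^2w^2}2+\lambda\Gamma(-Y)\big[(a_+-w)^Y-a_+^Y+(a_-+w)^Y-a_-^Y\big]\Big\},
$$
where $\lambda>0$, $0<Y<2$ and $Y\ne1$. We will use the fact that, for $\nu\ge0$, the Bessel function $K_\nu$ has no zeros in the closed right half-plane \cite[\S15.7]{Wat}.

\begin{lemma}\label{lem:examples}
These three families satisfy Condition 1. The NIG and Meixner laws satisfy Condition 2 with $\rho=1$ and the $b$ displayed above. If $Y>1$ or $\varsigma>0$, the CGMY density is entire, and Condition 2 holds with $\rho=1$ and $b=\min\{|\im z|:f(z)=0\}$.
\end{lemma}
{\bf Proof:} For the NIG law,
\begin{equation}\label{eq:nig}
\frac{f'}f=\kappa-\frac{2t}{b^2+t^2}-\frac{\bar at}{\langle t\rangle}\,\frac{K_0(\bar a\langle t\rangle)}{K_1(\bar a\langle t\rangle)} .
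\end{equation}
This is analytic off the slits $t\in\pm i[b,\infty)$, and $K_0/K_1\to1$ at infinity. Condition 1 follows. For the Meixner law it follows from $\Gamma'(w)/\Gamma(w)=\log w+o(1)$.

For the CGMY law, $|\Phi(w)|=O(e^{-c|w|^Y})$ for large $w$ within angle $\pi/6$ of the imaginary axis. For $t>0$ the inversion contour can therefore be moved to give
$$
f(m+t)=\frac{e^{-a_+t}}{2\pi i}\int\Phi(a_++v)e^{-vt}dv,
$$
where $v$ runs upwards along the rays $\arg v=\pm\pi/3$. The right side is analytic for $|\arg t|<\pi/6$. On these rays,
$$
\Phi(a_++v)=\Phi(a_+)\left[1+{\rm const}\cdot v+\lambda\Gamma(-Y)(-v)^Y\right]+O\left(|v|^{\min(2Y,2)}+|v|^2\right).
$$
The polynomial terms integrate to zero. Hankel's formula for $1/\Gamma$ then gives
$$
f(m+t)\sim\lambda\Phi(a_+)t^{-1-Y}e^{-a_+t}\qquad(|t|\to\infty),
$$
uniformly for $|\arg t|\le\pi/7$. By Cauchy's estimate, $f'/f\to-a_+$ in a smaller sector. The left tail is treated in the same way.

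The density is smooth because $\varphi$ decays rapidly. The same argument shows that its convolution square root is real analytic and not identically zero on each side of $m/2$. That root is thus positive almost everywhere, so $f>0$ everywhere. This proves Condition 1.

If $Y>1$ or $\varsigma>0$, the decay of $\varphi$ makes $f$ entire of finite order. It has zeros, since otherwise $f'/f$ would be a polynomial by Hadamard's theorem, contrary to Condition 1.

In this case, and in the Meixner case, $S$ is meromorphic. Its poles are simple, non-real and symmetric about $\R$, and each horizontal strip contains finitely many of them. The nearest ones have distance $b$ from $\R$. Push the upper part of $\mathcal C$ in (\ref{eq:contour}) slightly below $\im z=-b$. We get
\begin{equation}\label{eq:poles}
\hat S(u)=e^{-bu}\Big(\sum_j\gamma_je^{-ix_ju}+o(1)\Big),
\end{equation}
where the sum is finite and non-empty, the $x_j$ are distinct reals and $\gamma_j\ne0$.

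For the NIG law (\ref{eq:poles}) holds with one term, coming from the rational part of (\ref{eq:nig}). The last term of (\ref{eq:nig}) has only a logarithmic singularity at $t=-ib$, so its integral along the slit is $o(e^{-bu})$.

Translating $u$ changes only the phases of the $\gamma_j$. By equivalence of norms in finite dimension, the maximum modulus of the sum over $[u,u+1]$ is bounded away from zero. This is Condition 2. $\square$

\medskip
The remaining CGMY case needs an argument of the kind used for subexponential densities \cite{CNW}. The spectral radius step is due to Brandenburg \cite{Bra}.

\begin{lemma}\label{lem:cgmy}
If $0<Y<1$ and $\varsigma=0$, the CGMY law satisfies Condition 2 with $\rho=Y$ and $b=2\lambda|\Gamma(-Y)|\cos(\pi Y/2)$.
\end{lemma}
{\bf Proof:} Put $\omega(u)=e^{-b|u|^Y}$ and $F(u)=\widehat{Sf}(u)=u\hat f'(u)$. Let $k=1$ if $m\ne0$, and $k=Y$ if $m=0$. The formula for $\Phi$ gives
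$$
|\hat f|\le c\,\omega,\qquad |F(u)|\le c(1+|u|)^k\omega(u),\qquad
F(u)\sim c_0e^{-imu}u^k\omega(u)\quad(u\to\infty).
$$
It suffices to show that $\hat S(u)\sim F(u)/f(m)$.

Let $\delta=2^Y-1$ and fix $\delta'\in(\delta,1)$. By concavity of $x\mapsto x^Y$,
\begin{equation}\label{eq:sub}
\omega(u-v)\le\omega(u)\,\omega(v)^{-\delta}\qquad\text{if }|v|\le|u-v|.
\end{equation}
For integrable $g$ write $[g]=\sup|\hat g|/\omega$. Splitting the convolution at $v=u/2$, we get $[g_1g_2]\le c[g_1][g_2]$ and
$$
[g^2]\le c[g]\int|\hat g|\,\omega^{-\delta}\le c\,[g]^{1+\delta'}\|g\|_{L^1(\R)}^{1-\delta'} .
$$
Let $g$ have compact support and $[g]<\infty$. The limit of $[g^n]^{1/n}$ exists by submultiplicativity. Applying the last inequality to $g^n$ shows that this limit is at most $\sup|g|$.

Fix $Y'\in(Y,1)$. Choose cut-off functions $0\le\chi,\chi_1\le1$ of Gevrey order $1/Y'$, with $\chi=1$ near $m$ and $\chi_1=1$ on the support of $\chi$. Their Fourier transforms are $O(e^{-c|u|^{Y'}})$. Take the supports so small that $g=\chi_1(1-f/f(m))$ satisfies $|g|\le1/2$. Then
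$$
h:=\frac\chi f=\frac1{f(m)}\sum_{n\ge0}\chi g^n
$$
has $[h]<\infty$. Now
$$
\frac{\widehat{\chi S}(u)}{F(u)}=\frac1{2\pi}\int\hat h(v)\frac{F(u-v)}{F(u)}\,dv .
$$
For $v\le u/2$ the integrand is at most $c(1+|v|)\omega(v)^{1-\delta}$ in modulus by (\ref{eq:sub}), and it tends to $\hat h(v)e^{imv}$. The range $v>u/2$ contributes $O(u^{-k})$, again by (\ref{eq:sub}). Hence the ratio tends to $h(m)=1/f(m)$.

Finally, $S$ is analytic near each real $x\ne m$, and it is $O(|z|)$ in the two sectors. By Cauchy's estimates and Leibniz's rule, the $j$-th derivative of $(1-\chi)S$ has $L^1(\R)$ norm at most $c^{j+1}(j!)^{1/Y'}$ for $j\ge3$. The Fourier transform of $(1-\chi)S$ is therefore $O(e^{-cu^{Y'}})=o(F(u))$. $\square$

\medskip
The variance gamma law has $\Phi(w)=(1-w/a_+)^{-\lambda}(1+w/a_-)^{-\lambda}$. Its mean is zero when $m=\lambda(1/a_--1/a_+)$. Here $\hat S$ decays only polynomially.

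\begin{lemma}\label{lem:vg}
For $\lambda>1$ the variance gamma law satisfies Condition 1. Let $q=2\lambda-1$ if $a_+\ne a_-$, and $q=2\lambda$ if $a_+=a_-$. Then $\hat S(\zeta)\sim c_0e^{-im\zeta}\zeta^{-q}$ as $\re\zeta\to\infty$, uniformly for bounded $\im\zeta$.
\end{lemma}
{\bf Proof:} With $\nu=\lambda-1/2$, the density is proportional to $e^{\kappa t}|t|^\nu K_\nu(\bar a|t|)$. Hence
$$
\frac{f'}f=\kappa\mp\bar a\,\frac{K_{\nu-1}(\pm\bar at)}{K_\nu(\pm\bar at)}\qquad(\pm t>0).
$$
The two expressions are analytic and bounded in the half-planes $\pm\re t>0$. They agree at $t=0$ because $\nu>1/2$, and they tend to $\mp a_\pm$ at infinity. This gives Condition 1.

By the Wronskian relation for Bessel functions (compare \cite{Gro}), the left boundary value minus the right one at $t=-iy$ equals
$$
j(y)=\frac4{\pi y\,|H^{(1)}_\nu(\bar ay)|^2}.
$$
Folding the contour onto this half-line gives
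$$
\hat S(\zeta)=-ie^{-im\zeta}\int_0^\infty(m-iy)j(y)e^{-\zeta y}dy .
$$
Here $j$ is bounded and $j(y)\sim cy^{2\nu-1}$ as $y\to0$. The claim follows from Watson's lemma. $\square$

\section{Analysis of the ECF method with finitely many frequencies}

We describe the target accuracy by a large parameter $\ell$, the desired loss being $e^{-2\ell}$. The first lemma gives the number of frequencies that each band must contain.

\begin{lemma}\label{lem:density}
Assume Condition 2 and put $\Omega=(\ell/b)^{1/\rho}$. Let $\ell\to\infty$ along a sequence, and let the designs $U$ satisfy $|U|=O(\ell\Omega)$ and $\loss(U)\le e^{-2\ell+o(\ell)}$. Then, for every open interval $I\subset(-1,1)$ and for both choices of sign,
$$
\sum_{v\in U,\ \re v\in\Omega I}(a_\pm\pm2\im v)\ \ge\ \frac{\ell\Omega}\pi\left(\int_I(1-|t|^\rho)dt-o(1)\right).
$$
\end{lemma}
{\bf Proof:} Since $S$ is real, the map $v\mapsto-\bar v$ preserves the loss. Reflecting the noise exchanges $a_+$ and $a_-$ and replaces $v$ by $-v$. So it is enough to treat the upper sign and $I\subset(0,1)$. Fix a compact interval $J\subset I$ and numbers $d>a_+/2$ and $A>a_-$.

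Let $T=\sum\gamma_ve^{ivx}$ be the minimizer in Lemma \ref{lem:proj}. With $v$ running over $U\cup\{0\}$, define
$$
R(\zeta)=\sum_v\frac{\gamma_v}{i(\zeta-v)},\qquad
B(\zeta)=\prod_v\frac{\zeta-v}{\zeta-\bar v+2id}.
$$
The transform of $T$ over $(0,\infty)$ equals $R$ on the line $\im\zeta=-d$. Its transform over $(-\infty,0)$ equals $-R$ on the line $\im\zeta=A$. The integrals $\int_0^\infty e^{-2dx}/f$ and $\int_{-\infty}^0e^{2Ax}/f$ are finite by (\ref{eq:tails}). So the Cauchy--Schwarz inequality gives
\begin{align}
|\hat S_+-R|&\le e^{-\ell+o(\ell)}\qquad\text{on }\im\zeta=-d,\label{eq:low}\\
|\hat S_-+R|&\le e^{-\ell+o(\ell)}\qquad\text{on }\im\zeta=A.\label{eq:up}
\end{align}

We use $B$ to carry (\ref{eq:low}) across the poles of $R$. We have $|B|=1$ on $\im\zeta=-d$ and $|B|\le1$ above this line. The rational function $BR$ has no poles in $\im\zeta\ge-d$ and vanishes at infinity. On the boundary line $\hat S_+$ is bounded, hence so is $R$ by (\ref{eq:low}). The maximum principle gives $|BR|\le c$ in the whole half-plane, with $c$ independent of $U$.

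Fix $D>A+d$ and let $u\in\Omega J+[0,1]$. For large $\ell$, the function $H=B\hat S_+-BR$ is analytic in the upper half-disc with centre $u-id$ and radius $D$. It is bounded there independently of $u$ and $\ell$. On the diameter it is at most $e^{-\ell+o(\ell)}$. Since $D$ is arbitrary, (\ref{eq:harm}) gives $|H(u+iA)|\le e^{-\ell+o(\ell)}$. Adding $B(\hat S_-+R)$ and using (\ref{eq:up}), we eliminate $R$:
\begin{equation}\label{eq:key}
|B(u+iA)\,\hat S(u+iA)|\le e^{-\ell+o(\ell)}\qquad\text{uniformly for }u\in\Omega J+[0,1].
\end{equation}

Write $P(u)=-\log|B(u+iA)|=\sum_vk_v(u)$, where
$$
k_v(u)=\int_{A-\im v}^{A+\im v+2d}\frac{y\,dy}{(u-\re v)^2+y^2}.
$$
In this integral $y\ge A/2$, so $|P'|\le2P/A$. Let $u\in\Omega J$. By (\ref{eq:key}) and Lemma \ref{lem:lines}(b), some $u'\in[u,u+1]$ has $P(u')\ge\ell-bu^\rho-o(\ell)$. Therefore
$$
P(u)\ge e^{-2/A}\left(\ell-bu^\rho-o(\ell)\right)\qquad\text{uniformly on }\Omega J.
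$$
Integrate this over $\Omega J$. We have $\int_\R k_v=2\pi(d+\im v)$. If $\re v\notin\Omega I$, then $\int_{\Omega J}k_v=O(1/\Omega)$, so these frequencies contribute $O(\ell)$ in total. Thus
$$
\pi\sum_{\re v\in\Omega I}(2d+2\im v)\ge e^{-2/A}\,\ell\Omega\left(\int_J(1-t^\rho)dt-o(1)\right).
$$
Divide by $\ell\Omega$ and take the lower limit. Since $|U|=O(\ell\Omega)$, we may then let $d\downarrow a_+/2$, $A\to\infty$ and $J\uparrow I$. $\square$

\medskip
Equispaced designs face a second obstruction: they produce periodic functions, and $S$ is far from periodic. Put
$$
\tau_\ell=\frac\pi\ell\,\frac{a_+a_-}{a_++a_-},\qquad\text{so that}\qquad
\frac{2\pi}{\tau_\ell}=\frac{2\ell}{a_+}+\frac{2\ell}{a_-}.
$$

\begin{lemma}\label{lem:period}
If $U\subset\tau\Z$ and $\loss(U)\le e^{-2\ell}$ with $\ell\to\infty$, then $\tau\le(1+o(1))\tau_\ell$.
\end{lemma}
{\bf Proof:} Suppose that $(1-\delta)\tau\ge\tau_\ell$ along a subsequence, with $0<\delta<1$. Then some multiple of $2\pi/\tau$ has the form $p=2\pi/\tau_{\ell'}$, where $(1-\delta)\ell/2\le\ell'\le(1-\delta)\ell$. The minimizer $T$ has period $p$.

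Fix a small $\epsilon>0$, and let $x$ range over a unit interval centred at $-2(1+\epsilon)\ell'/a_-$. By (\ref{eq:tails}),
$$
S(x)\sim2(1+\epsilon)\ell',\qquad S(x+p)\sim2(1-\epsilon a_+/a_-)\ell',
$$
and $f\ge e^{-2(1+\epsilon)\ell'-o(\ell)}$ at both points. Since $T(x)=T(x+p)$, we have $|S-T|\ge1$ at one of them. Hence $\loss(U)\ge e^{-2(1+\epsilon)(1-\delta)\ell-o(\ell)}$. For $\epsilon<\delta$ this is a contradiction. $\square$

\medskip
We turn to the construction of designs. A short equispaced grid handles the low frequencies. The other frequencies are the points where a counting function $\Lambda$ takes integer values. For these we use the contour integral analysis of the trapezoidal rule \cite{TW}.

\begin{lemma}\label{lem:construct}
Fix $|y_0|<d$ such that the closed strip $|\im\zeta-y_0|\le d$ lies in $\mathbb S$. Suppose that in this strip $|\hat S(\zeta)|\le\omega(\re\zeta)$ for large $\re\zeta$, where $\omega$ is non-increasing and integrable at infinity. For each $c_1>0$ there is a $c_2\ge1$ with the following property.

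Let $W=\ell^{2/3}$ and $V\ge W+2$. Let $\Lambda$ be analytic on $[W-1,V]\times[-d,d]$ with $|\Lambda''|\le c_1$ there. On $[W-1,V]$ let it be real, with $\Lambda'\ge c_2$. Then the design
\begin{equation}\label{eq:design}
U=\{j\tau_\ell:0<|j\tau_\ell|\le3W\}\cup\{\pm u+iy_0:\ W-1\le u\le V,\ \Lambda(u)\in\Z\}
\end{equation}
satisfies, as $\ell\to\infty$ and uniformly in $V$ and $\Lambda$,
\begin{equation}\label{eq:bound}
\loss(U)\le e^{-2\ell+o(\ell)}+c\int_{W-1}^V\omega(u)^2e^{-4\pi d\Lambda'(u)}du+c\int_{V-2}^\infty\omega(u)^2du .
\end{equation}
\end{lemma}
{\bf Proof:} Let $k(x)=(\pi x)^{-1}\sin(2Wx)e^{-x^2/2}$. Its transform $\chi=\hat k$ is the convolution of the indicator of $[-2W,2W]$ with the standard normal density. It is entire, and bounded on horizontal strips uniformly in $W$. We approximate $S*k$ and $S-S*k$ separately.

\emph{Low frequencies.} Let $S^\circ$ have period $2\pi/\tau_\ell$ and agree with $S$ on $[-2\ell/a_-,2\ell/a_+)$. Then $|S^\circ|\le c\ell$, and $\|S-S^\circ\|\le e^{-\ell+o(\ell)}$ by (\ref{eq:tails}). As $f'/f$ is bounded, translation by $t$ has norm at most $e^{c|t|}$ on $L^2(f\,dx)$. Therefore
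$$
\|(S-S^\circ)*k\|\le cW\|S-S^\circ\|\le e^{-\ell+o(\ell)} .
$$
The Fourier coefficients of $S^\circ*k$ are at most $c\ell\chi(j\tau_\ell)$ in modulus. Those with $|j\tau_\ell|>3W$ sum to $O(\ell^2e^{-W^2/2})$, and $W^2=\ell^{4/3}$. So the first part of $U$, with the constant, approximates $S*k$ within $e^{-\ell+o(\ell)}$.

\emph{High frequencies.} Choose $u_1\in[W-1,W]$ and $u_2\in[V-1,V]$ at which $\Lambda$ lies in $\Z+\frac12$. For $|\re\zeta|\le W$ and bounded $\im\zeta$, the function $1-\chi$ and each of its derivatives are $O(e^{-W^2/3})$. The distribution $\hat S$ has finite order, and it is a bounded function outside $[-1,1]$. With $g_x(\zeta)=(1-\chi(\zeta))\hat S(\zeta)e^{i\zeta x}$, Fourier inversion therefore gives
$$
(S-S*k)(x)=\frac1\pi\re\int_{u_1}^\infty g_x(u)du+O\left((1+|x|)^ce^{-W^2/4}\right).
$$
By Plancherel's theorem, the part of the integral beyond $u_2$ has squared norm at most $c\int_{V-1}^\infty\omega^2$.

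Let $Q=[u_1,u_2]\times[y_0-d,y_0+d]$ and $E(\zeta)=\exp(2\pi i\Lambda(\zeta-iy_0))$. By Taylor's formula,
$$
|\Lambda(u+iy)-\Lambda(u)-iy\Lambda'(u)|\le c_1y^2/2 .
$$
If $c_2$ is large, it follows that $|E|<1$ above the midline of $Q$ and $|E|>1$ below it. On the horizontal sides, $|\log|E||\ge2\pi d\Lambda'(u)-\pi c_1d^2\ge1$. On the vertical sides, at distance $|y|$ from the midline, we have $\re E\le0$ if $c_1y^2\le1/2$, and $|\log|E||\ge1$ otherwise. The residue theorem gives
$$
\Sigma(x):=\sum_{u_1<u<u_2,\ \Lambda(u)\in\Z}\frac{g_x(u+iy_0)}{\Lambda'(u)}=\oint_{\partial Q}\frac{g_x(\zeta)}{E(\zeta)-1}d\zeta .
$$
On the upper half of $\partial Q$ write $1/(E-1)=-1+E/(E-1)$. Move the integral of the term $-g_x$ to the real axis. We obtain
$$
\Sigma(x)-\int_{u_1}^{u_2}g_x(u)du=\oint_{\partial Q}g_x(\zeta)\psi(\zeta)d\zeta,
$$
where $\psi$ does not depend on $x$. It satisfies $|\psi|\le c$ on the vertical sides, and $|\psi|\le ce^{-2\pi d\Lambda'(\re\zeta)}$ on the horizontal sides.

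For $\zeta\in Q$, the functions $f(x)e^{-2x\im\zeta}$ are uniformly bounded and have bounded integrals. By Plancherel's theorem, the squared norm of the contribution of the horizontal sides is bounded by the middle term of (\ref{eq:bound}). By Minkowski's inequality, the vertical sides contribute a function of norm $O(e^{-W^2/3}+\omega(u_2))$. Also $\omega(u_2)^2\le\int_{V-2}^{V-1}\omega^2$. The frequencies of $\re\Sigma$ belong to $U$, so Lemma \ref{lem:proj} gives (\ref{eq:bound}). $\square$

\section{Efficiency of the ECF method with finitely many frequencies}

For $a>0$ define
$$
\ell_M(a)=b^{1/(1+\rho)}\left(\frac{(1+\rho)\pi aM}{2\rho}\right)^{\rho/(1+\rho)} .
$$
This is the solution $\ell$ of $n(\ell,a)=M$, where
$$
n(\ell,a)=\frac1{\pi a}\int_{-\Omega}^\Omega(\ell-b|u|^\rho)du=\frac{2\rho}{1+\rho}\,\frac{\ell\Omega}{\pi a},\qquad \Omega=(\ell/b)^{1/\rho}.
$$
We can now state the main result. By Lemmas \ref{lem:examples} and \ref{lem:cgmy} it applies to NIG, Meixner and CGMY noise.

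\begin{theorem}\label{th:rate}
Under Conditions 1 and 2, as $M\to\infty$,
$$
\log\loss_M\sim-2\ell_M(a_{\min}),\qquad
\log\loss_M^{\mathbb C}\sim-2\ell_M(\bar a),\qquad
\log\loss_M^{\rm eq}\sim-2\ell_M(a_{\rm eq}),
$$
where
$$
a_{\rm eq}=\frac\rho{1+\rho}\,\frac{a_+a_-}{a_++a_-}.
$$
\end{theorem}
{\bf Proof:} Let $a$ stand for $a_{\min}$, $\bar a$ or $a_{\rm eq}$, according to the class of designs. Note that $n(\ell,a_{\rm eq})=2\Omega/\tau_\ell$.

\emph{Lower bounds.} Let $\ell=(1+\delta)\ell_M(a)$ with $\delta>0$. Suppose that, for arbitrarily large $M$, some design in the class has $|U|\le M$ and $\loss(U)\le e^{-2\ell}$. We claim that
$$
|U|\ge(1-o(1))\,n(\ell,a).
$$
For real designs, use Lemma \ref{lem:density} with $I=(-1,1)$ and the sign for which $a_\pm=a_{\min}$. For complex designs, add the two inequalities of that lemma, so that the terms $\im v$ cancel. For equispaced designs, the intervals $I=(1-\epsilon,1)$ show that the largest frequency is at least $(1-o(1))\Omega$. By Lemma \ref{lem:period} the step is at most $(1+o(1))\tau_\ell$. This proves the claim in each case. It contradicts $|U|\le M$, because $n(\ell,a)=(1+\delta)^{1+1/\rho}M$.

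\emph{Upper bounds.} Fix a small $\epsilon>0$ and let $\ell=(1-\epsilon)\ell_M(a)$. Take $y_0=0$ in the real case. In the complex case take $y_0=\kappa/2$, the height of the midline of $\mathbb S$. Apply Lemma \ref{lem:construct} with $d=(1-\epsilon)a/2$, $V=(1-\epsilon)\Omega$ and
\begin{equation}\label{eq:Lambda}
\Lambda(\zeta)=\frac1{\pi a}\left(\ell\zeta-\frac{b\,\zeta^{1+\rho}}{1+\rho}\right).
\end{equation}
Here $\Lambda''$ is bounded and $\Lambda'\ge c\ell$ on $[W-1,V]$. By Lemma \ref{lem:lines}(a) we may take $\omega(u)=e^{-(1-\epsilon)bu^\rho}$. Then
$$
\omega(u)^2e^{-4\pi d\Lambda'(u)}=e^{-2(1-\epsilon)\ell},
$$
and (\ref{eq:bound}) gives $\loss(U)\le e^{-2(1-\epsilon)^2\ell+o(\ell)}$. The design has at most $n(\ell,a)+O(\ell^{5/3})$ points. Since $n(\ell,a)\ge c\ell^2$, this is less than $M$ for large $M$.

In the equispaced case take $y_0=0$, $d=(1-\epsilon)a_{\min}/2$ and $\Lambda(\zeta)=\zeta/\tau_\ell$. Since $\Lambda'\ge\ell/(\pi a_{\min})$, the same bound on the loss holds. The design lies in $\{j\tau_\ell:0<|j\tau_\ell|\le\Omega\}$, which has at most $n(\ell,a_{\rm eq})\le M$ points. Letting $\epsilon\downarrow0$ completes the proof. $\square$

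\medskip
Formulas (\ref{eq:design}) and (\ref{eq:Lambda}) give the designs explicitly. The next theorem shows that their shape is the only possible one.

\begin{theorem}\label{th:shape}
Assume Conditions 1 and 2. Let $U_M$ be real designs with $|U_M|\le M$ and $\log\loss(U_M)\sim\log\loss_M$. Put $\Omega_M=(\ell_M(a_{\min})/b)^{1/\rho}$. Then, weakly,
$$
\frac1M\sum_{u\in U_M}\delta_{u/\Omega_M}\ \longrightarrow\ \frac{1+\rho}{2\rho}\,(1-|t|^\rho)_+\,dt .
$$
\end{theorem}
{\bf Proof:} By Theorem \ref{th:rate}, Lemma \ref{lem:density} applies with $\ell=\ell_M(a_{\min})$. So on each open subinterval of $(-1,1)$ the lower limit of the measures on the left is at least the measure on the right. The same then holds on each open subset of $\R$. The measures on the left have mass at most one, and the measure on the right has mass one. The portmanteau theorem gives the claim. $\square$

\medskip
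For variance gamma noise the disadvantage of equispaced grids is unbounded. We write $\asymp$ for equality up to constant factors.

\begin{theorem}\label{th:vg}
For variance gamma noise with $\lambda>1$,
$$
\loss_M\asymp M^{-(2q-1)},\qquad \loss_M^{\rm eq}\asymp\left(\frac{\log M}M\right)^{2q-1}.
$$
Here $2q-1=4\lambda-3$ if $a_+\ne a_-$, and $2q-1=4\lambda-1$ if $a_+=a_-$.
\end{theorem}
{\bf Proof:} \emph{Upper bounds.} By Lemma \ref{lem:vg} we can use Lemma \ref{lem:construct} with $y_0=0$, $d=a_{\min}/4$, $c_1=1$ and $\omega(u)=cu^{-q}$. Enlarge $c_2$ so that $4\pi dc_2\ge2q$. Let $V\to\infty$ and $\ell=c_3\log V$, where $c_3\ge q$ is so large that $1/\tau_\ell\ge c_2(1+\log V)$. Both
$$
\Lambda(\zeta)=c_2\zeta\left(2+\log(V/\zeta)\right)\qquad\text{and}\qquad\Lambda(\zeta)=\zeta/\tau_\ell
$$
are admissible for large $V$, and both satisfy $e^{-4\pi d\Lambda'(u)}\le(u/V)^{2q}$. So (\ref{eq:bound}) gives a loss $O(V^{1-2q})$. The first design has $O(V)$ points. The second lies in an equispaced design with $O(V\log V)$ points. This proves the upper bounds.

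\emph{Lower bounds.} We use a test function vanishing on the design, as in \cite{Sug}. Fix $A>\max(a_+,a_-)$. For a real design $U$ with $|U|\le M$ put
$$
B(\zeta)=\prod_{v\in U\cup\{0\}}\frac{(\zeta-v)^2}{(\zeta-v)^2+A^2}.
$$
Then $B\ge0$ on $\R$, and $|B|\le1$ for $|\im\zeta|\le A/2$. We first show that $\loss(U)\ge cV^{1-2q}$ whenever $V\to\infty$ and
\begin{equation}\label{eq:jensen}
-\int_V^{2V}\log B(u)\,du=O(V).
\end{equation}

Let $\chi$ be the convolution of the indicator of $[V,2V]$ with the standard normal density. Set
$$
\Psi(\zeta)=e^{im\zeta}\chi(\zeta)B(\zeta),\qquad g(x)=\frac1{2\pi}\int\Psi(u)e^{-iux}du .
$$
Then $\int g(x)e^{ivx}dx=\Psi(v)=0$ for $v\in U\cup\{0\}$. Plancherel's theorem on the lines $\im\zeta=\pm A/2$ gives
$$
\int|g|^2/f\le c\int|g(x)|^2e^{A|x|}dx\le cV .
$$

Next, $2\pi\int Sg$ is the value of the distribution $\hat S$ on $\Psi$. The range $u\le V/2$ contributes $O(e^{-cV^2})$, since the derivatives of $B$ on $\R$ are bounded by Cauchy's estimate. For $u\ge V/2$, Lemma \ref{lem:vg} gives $\hat S\Psi=(c_0+o(1))u^{-q}\chi B$. By (\ref{eq:jensen}) and Jensen's inequality, $\int_V^{2V}B\ge cV$. Hence $|\int Sg|\ge cV^{1-q}$. For the minimizer $T$ we conclude that
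$$
\loss(U)\ge\frac{|\int(S-T)g|^2}{\int|g|^2/f}\ge cV^{1-2q}.
$$

Since $-\int_\R\log B=2\pi A(|U|+1)$, (\ref{eq:jensen}) always holds with $V=M$. This proves the lower bound for $\loss_M$.

For an equispaced design we may assume that $\loss(U)\le(\log M/M)^{2q-1}$. By Lemma \ref{lem:period} its step is $O(1/\log M)$. So $U\subset[-V/2,V/2]$ with $V=cM/\log M$. On $[V,2V]$ we then have $-\log B=O(M/V^2)$, and (\ref{eq:jensen}) holds again. $\square$

\section{Discussion}

For symmetric NIG noise with excess kurtosis $\kappa_4$ we have $\rho=1$ and $a_\pm b=3/\kappa_4$. Theorem \ref{th:rate} becomes
$$
\loss_M=\exp\left(-(2+o(1))\sqrt{3\pi M/\kappa_4}\right),\qquad
\loss_M^{\rm eq}=\exp\left(-(1+o(1))\sqrt{3\pi M/\kappa_4}\right).
$$
Thus efficiency $1-\epsilon$ takes $(1+o(1))\frac{\kappa_4}{12\pi}\log^2(1/\epsilon)$ optimally placed frequencies, and their limit distribution is triangular. This number does not depend on the orders or the coefficients of the GARCH system. By Lemma \ref{lem:pred} it cannot be reduced by letting real frequencies or the instruments depend on the past.

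In general, an equispaced grid needs asymptotically
$$
\left(1+\frac1\rho\right)\left(1+\frac{\min(a_+,a_-)}{\max(a_+,a_-)}\right)
$$
times as many points as an optimal real design with the same loss. Real designs are limited by the heavier tail alone. Multiplying the high-frequency exponentials by $e^{(a_+-a_-)x/4}$ reduces the required number by the further factor $a_{\min}/\bar a$, and no choice of complex frequencies does asymptotically better.

For CGMY noise the power of $M$ in $\log\loss_M$ is $Y/(1+Y)$ when $Y<1$ and $\varsigma=0$. It stays at $1/2$ when $Y>1$ or a Brownian component is added. The faster decay of $\varphi$ then does not help, because the complex zeros of $f$ are poles of the score. In these cases optimal designs contain frequencies at which $|\varphi|$ is smaller than every fixed power of $\loss_M$.

Our results concern asymptotic covariances with known noise characteristics, so the sample size tends to infinity before $M$ does. They do not address the conditioning of $C$ or finite-sample behaviour. For non-real frequencies the scores are unbounded. We have computed the information they carry at $\theta^*$, but we have not extended the error analysis of \cite{MGO} to them. The CGMY case $Y=1$ and noises with tails lighter than exponential are not treated.

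\end{document}
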